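\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathrm{Id}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Lyapunov Exponents of Linear Switched Systems\\ in Two Complex Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the switched system generated by two complex $2\times2$ matrices $A,B$. For every pair, the maximal Lyapunov exponent is attained by an even periodic relaxed control. If $\re\tr([A,B]^2)\ge0$, which holds for half of all pairs, it is attained by a constant relaxed control or by a control with two switches per period. Under this condition we express the exponent as the supremum of an explicit elementary function of two variables.
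\\[10pt]
\textbf{Keywords.} Switched systems, Lyapunov exponents, bang-bang controls, extremal norms, $\mathrm{SL}_2(\C)$
\end{abstract}

\tableofcontents

\section{Introduction}

Given two square matrices $A,B$ and a measurable function $u$ with values in $[0,1]$, called a \emph{control}, consider
\begin{equation}\label{sys}
\dot x=M(t)x,\qquad M(t)=u(t)A+(1-u(t))B .
\end{equation}
Write $X(t;u)$ for the fundamental matrix with $X(0;u)=\I$, and set
\[
\ell(u)=\limsup_{t\to\infty}\frac1t\log\|X(t;u)\|,\qquad \ell(A,B)=\sup_u\ell(u).
\]
The number $\ell(A,B)$ is the maximal, or principal, Lyapunov exponent of the switched system. Our controls are relaxed, but the supremum is the same over controls with values in $\{0,1\}$ (see Appendix A). A control is \emph{optimal} if $\ell(u)=\ell(A,B)$. For a single matrix $M$, we denote by $\ell(M)$ the largest real part of its eigenvalues and by $\rho(M)$ its spectral radius.

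For real $2\times2$ matrices the problem is well understood. Stability criteria were given by Pyatnitskiy and Rapoport \cite{PR}, Boscain \cite{Bo}, and Balde, Boscain and Mason \cite{BBM}; see \cite{SL} for a recent treatment of several modes. Agrachev and Motta \cite{AM} addressed the value of $\ell(A,B)$ for $A,B\in\mathfrak{sl}_2(\R)$. They were motivated by the Lie-algebraic criteria of \cite{AL}, which single out $\mathfrak{sl}_2(\R)$ as the smallest algebra in which switching can increase the exponent.

The next algebra to consider is $\mathfrak{sl}_2(\C)\cong\mathfrak{so}(3,1)$. The projectivized system now lives on a sphere rather than a circle, so there is no outermost trajectory to follow. Bochi and Morris \cite{BM} recently proved that stability under all periodic controls implies uniform exponential stability in real dimension three and in complex dimension two. Thus some periodic control is optimal. Their argument is of Poincar\'e--Bendixson type and does not identify this control. In real dimension four even the existence of such a control fails \cite{Mo}. We know of no earlier formula for $\ell(A,B)$ on an open set of complex pairs where constant controls are not optimal.

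To state our result, let $A_0,B_0$ be the traceless parts of $A,B\in\mathfrak{gl}_2(\C)$ and put
\begin{gather*}
\alpha=\tfrac12\re\tr A,\qquad \beta=\tfrac12\re\tr B,\\
a=\lambda^2=\tfrac12\tr(A_0^2),\qquad b=\mu^2=\tfrac12\tr(B_0^2),\qquad c=\tfrac12\tr(A_0B_0),\\
\Delta=c^2-ab=\tfrac18\tr([A,B]^2).
\end{gather*}
Our $a,b,c$ are half of those in \cite{AM}. Define
\[
\Phi(t,s)=\cosh(\lambda t)\cosh(\mu s)+c\,\frac{\sinh(\lambda t)}{\lambda}\,\frac{\sinh(\mu s)}{\mu},
\qquad
\mathcal D=\Big(0,\frac{\pi}{|\im\lambda|}\Big)\times\Big(0,\frac{\pi}{|\im\mu|}\Big).
\]
Here $\sinh(\lambda t)/\lambda=t$ if $\lambda=0$, and $\pi/0=\infty$. We always take $\arcosh$ with nonnegative real part. Finally, $u_{t,s}$ is the $(t+s)$-periodic control equal to $1$ on $[0,t)$ and to $0$ on $[t,t+s)$.

\begin{thm}[Main Theorem]
Let $A,B\in\mathfrak{gl}_2(\C)$.
\begin{enumerate}
\item There is an optimal control which is periodic and even.
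\item If $\re\Delta\ge0$, then either a constant control is optimal, or $u_{t,s}$ is optimal for some $(t,s)\in\mathcal D$. In both cases
\begin{equation}\label{main}
\ell(A,B)=\sup_{(t,s)\in\mathcal D}\ \frac{\alpha t+\beta s+\re\arcosh\Phi(t,s)}{t+s}.
\end{equation}
\end{enumerate}
\end{thm}

Replacing $B$ with $iB$ changes the sign of $\Delta$. So point 2 covers exactly half of all complex pairs, for the standard Gaussian measure. Its conclusion also holds for every real pair, because real pairs with $\Delta<0$ are elementary (Lemma \ref{normal}). For general complex pairs with $\re\Delta<0$ we prove only point 1, and we leave open whether \eqref{main} remains true.

On $\mathfrak{sl}_2(\R)$, formula \eqref{main} reduces to at most one scalar equation. It confirms the first case of the main theorem in the December 2023 version of \cite{AM} and corrects the other two (Theorem \ref{real} and Remark \ref{comparison}).

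Because traces are allowed, the result extends to matrices of any size with a suitable Levi factor.

\begin{cor}\label{levi}
Let $A,B$ be $n\times n$ matrices generating a real Lie algebra $\mathfrak g$. Suppose that $\mathfrak g/\operatorname{rad}\mathfrak g=\mathfrak s\oplus\mathfrak k$, where $\mathfrak k$ is compact and $\mathfrak s$ is $\mathfrak{sl}_2(\R)$ or $\mathfrak{sl}_2(\C)$. In the complex case suppose also that the projections $A',B'$ of $A,B$ to $\mathfrak s$ satisfy $\re\tr([A',B']^2)\ge0$. Then a constant control or a control $u_{t,s}$ is optimal, and
\[
\ell(A,B)=\sup_{t,s>0}\frac{\log\rho(e^{tA}e^{sB})}{t+s}.
\]
\end{cor}

The Pontryagin Maximum Principle, used in \cite{AM}, compares a control with nearby ones. We add a global comparison, between a control and its time reversal. It confines one complex coordinate of the adjoint trajectory to the region bounded by a lemniscate of Bernoulli. The trajectory can change lobe only through the node, and this gives point 1. Each lobe lies in a right angle, and this gives point 2.

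Three ingredients come from earlier work. The reversal symmetry of pairs of $2\times2$ matrices is classical; it was applied to growth rates in discrete time in \cite{BL}. Extremal norms and their duals come from \cite{Ba,Wi,PW}. The averaging of norms in Lemma \ref{selfdual} follows an idea of Asplund \cite{As}.

Section 2 reduces the problem to symmetric matrices and defines the extremals. Section 3 derives the lemniscate constraint and proves point 1. Sections 4 and 5 treat the extremals leading to \emph{bang-bang} and to constant controls, and prove point 2. Section 6 deals with real pairs, Corollary \ref{levi} and an example. The standard facts that we use are stated in the Appendix.

\section{Reduction to a symmetric problem and maximum condition}

Throughout, $\top$ denotes transposition \emph{without} complex conjugation, and
$J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

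\begin{lem}\label{normal}
Let $A,B\in\mathfrak{gl}_2(\C)$ and $\delta^2=\Delta$.
\begin{enumerate}
\item If $\Delta\ne0$, then $A,B$ have no common eigenvector, and in a suitable basis
\begin{equation}\label{sym}
A^\top=A,\qquad B^\top=B,\qquad [A,B]=2\delta\, iJ.
\end{equation}
\item If $\Delta=0$, or if $A,B$ are real and $\Delta<0$, then $\ell(A,B)=\max\{\ell(A),\ell(B)\}$. In the latter case $A,B$ are symmetric in a suitable real basis.
\end{enumerate}
\end{lem}

\begin{proof}
We have $A_0^2=a\I$, $B_0^2=b\I$ and $A_0B_0+B_0A_0=2c\I$. Hence $C=[A,B]=2(A_0B_0-c\I)$ satisfies $C^2=4\Delta\I$. Moreover $\tr C=\tr(AC)=\tr(BC)=0$.

If $\Delta\ne0$, then $C$ has the distinct eigenvalues $\pm2\delta$, so it is conjugate to $2\delta iJ$. In the new basis $\tr(AJ)=\tr(BJ)=0$, which means that $A$ and $B$ are symmetric. A common eigenvector would lie in $\ker C=\{0\}$.

If $A,B$ are real and $\Delta<0$, then $2\delta iJ$ is real and the basis can be chosen real. In that basis the Euclidean norm of any solution of \eqref{sys} grows at rate at most $\max\{\ell(A),\ell(B)\}$.

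If $\Delta=0$, then either $C=0$, or $C=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ in some basis. In the first case $A,B$ commute. In the second, $\tr(AC)=\tr(BC)=0$ says that they are upper triangular. Either way they are simultaneously triangularizable, and Theorem \ref{standard} gives the claim.
\end{proof}

When $\Delta=0$, one of the controls $u\equiv0$, $u\equiv1$ is therefore optimal. Subtracting $\ell(A,B)\I$ from both matrices changes neither $\Delta$ nor the optimal controls. So, until we complete the proof of the Main Theorem, we assume
\[
\Delta\neq0,\qquad \text{\eqref{sym} holds},\qquad \ell(A,B)=0 .
\]

Since $M(t)$ is symmetric, system \eqref{sys} and its adjoint read
\begin{equation}\label{adj}
\dot x=M(t)x,\qquad \dot p=-M(t)p .
\end{equation}
For any constant matrix $K$ we have
\begin{equation}\label{der}
\frac{d}{dt}\,p^\top Kx=p^\top[K,M(t)]x .
\end{equation}
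In particular $p^\top x$ is constant, so $p(0)=X(T;u)^\top p(T)$. On the other hand, $\tau\mapsto p(T-\tau)$ solves \eqref{sys} with the reversed control. Therefore
\begin{equation}\label{rev}
X(T;u)^\top=X\big(T;u(T-\cdot)\big),
\end{equation}
and the attainable set $\X_T=\{X(T;u)\}_u$ is invariant under transposition.

A norm $N$ on $\C^2$ is \emph{extremal} if $N(Xx)\le N(x)$ for all $x$, all $T\geq0$ and all $X\in\X_T$. The dual of a norm $N$ is $N^*(p)=\max\{|p^\top x|:N(x)\le1\}$.

\begin{lem}\label{selfdual}
There is an extremal norm $N$ with $N^*=N$.
\end{lem}

\begin{proof}
Theorem \ref{standard} provides an extremal norm $N_0$. By \eqref{rev}, the dual of an extremal norm is extremal. Hence so are all the norms
\[
N_{k+1}=\sqrt{\tfrac12\big(N_k^2+(N_k^*)^2\big)} .
\]
By the Cauchy--Schwarz inequality,
\[
|p^\top x|\le\tfrac12\big(N_k(p)N_k^*(x)+N_k^*(p)N_k(x)\big)\le N_{k+1}(p)N_{k+1}(x).
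\]
Thus $N_k^*\le N_k$ for $k\ge1$. It follows that $(N_k)_{k\ge1}$ decreases, that $(N_k^*)_{k\ge1}$ increases, and that $N_k\ge N_1^*$. So $N_k$ converges to an extremal norm $N$, uniformly on compact sets by Dini's theorem. Then $N_k^*\to N^*$, and the recursion gives $2N^2=N^2+(N^*)^2$.
\end{proof}

We fix such a norm. It satisfies
\begin{equation}\label{cs}
|y^\top x|\le N(y)N(x),\qquad x,y\in\C^2 .
\end{equation}

\begin{defn}
An \emph{extremal} on $[0,T]$, $T>0$, is a triple $(u,x,p)$ solving \eqref{adj} such that
\[
N(x(t))=N(p(t))=1,\qquad p(t)^\top x(t)=1,\qquad 0\le t\le T .
\]
Its \emph{switching function} is $\varphi=\re p^\top(A-B)x$.
\end{defn}

\begin{prop}\label{pmp}
There is an extremal on every interval $[0,T]$. Along any extremal, for almost every $t$,
\begin{equation}\label{max}
u(t)=\begin{cases}1&\text{if }\varphi(t)>0,\\ 0&\text{if }\varphi(t)<0.\end{cases}
\end{equation}
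\end{prop}

\begin{proof}
By Theorem \ref{standard} and $\ell(A,B)=0$, some $X(T;u)$ has operator norm $1$ with respect to $N$. Take a solution $x$ with $N(x(0))=N(x(T))=1$. Since $N(x(t))$ is nonincreasing, it is identically $1$. Since $N=N^*$, we can choose $p(T)$ with $N(p(T))=1$ and $p(T)^\top x(T)=1$. Then $p^\top x\equiv1$. We have $N(p(t))\le1$ because $p(T-\cdot)$ solves \eqref{sys} with the reversed control, and $N(p(t))\ge1$ by \eqref{cs}.

Now consider any extremal. By \eqref{cs}, $\re p(t)^\top e^{hA}x(t)\le1$ for $h\ge0$, with equality at $h=0$. The same holds for $B$, so
\[
\re p^\top Ax\le0,\qquad \re p^\top Bx\le0 .
\]
The function $\tau\mapsto\re p(t)^\top x(\tau)$ has a maximum at $\tau=t$. Hence, almost everywhere,
\[
u\re p^\top Ax+(1-u)\re p^\top Bx=0 .
\]
These relations imply \eqref{max}.
\end{proof}

\section{General properties of extremals}

\subsection{The lemniscate}

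To an extremal we attach the Lipschitz function
\[
\xi=i\,p^\top Jx=i(p_1x_2-p_2x_1).
\]
It vanishes exactly when $p=\kappa x$ for some $\kappa\in\C$. In that case $|\kappa|=1$, because $N(p)=N(x)$. Let
\[
\Sigma=\{w\in\C\setminus\{0\}:|\arg w|<\pi/4\}.
\]

\begin{lem}\label{lemniscate}
Along any extremal, $|1-\xi^2|\le1$. Consequently, on any interval where it does not vanish, $\xi$ stays in $\Sigma$ or stays in $-\Sigma$.
\end{lem}

\begin{proof}
Lagrange's identity gives
\[
(x^\top x)(p^\top p)=(p^\top x)^2+(p_1x_2-p_2x_1)^2=1-\xi^2 .
\]
By \eqref{cs}, both factors on the left have modulus at most $1$. The inequality $|1-\xi^2|\le1$ is equivalent to $|\xi|^4\le2\re(\xi^2)$. So $\xi\ne0$ implies $\re(\xi^2)>0$, that is, $\xi\in\Sigma\cup(-\Sigma)$. These two sets are open and disjoint.
\end{proof}

\subsection{Switching function and closed extremals}

We have $[A-B,M(t)]=[A,B]$ for every value of the control. So \eqref{sym} and \eqref{der} give
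\begin{equation}\label{phidot}
\frac{d}{dt}\,p^\top(A-B)x=2\delta\xi,\qquad \dot\varphi=2\re(\delta\xi).
\end{equation}

\begin{defn}
An extremal on $[0,T]$ is \emph{closed} if $\xi(0)=\xi(T)=0$.
\end{defn}

\begin{prop}\label{exists}
There is a closed extremal.
\end{prop}

\begin{proof}
Suppose not. Restrictions and time translates of extremals are extremals, so along every extremal $\xi$ has at most one zero. On an interval free of zeros, Lemma \ref{lemniscate} and \eqref{phidot} give
\[
\int|\xi|\,dt\le\sqrt2\,\Big|\int\re\xi\,dt\Big|\le\sqrt2\,\Big|\int\xi\,dt\Big|\le\frac{\sqrt2\,\|A-B\|_N}{|\delta|}=:C_0 .
\]
Take an extremal on $[0,n]$. Then $\int_0^n|\xi|\,dt\le2C_0$, so the integral over some subinterval of length one is at most $2C_0/n$. After translation we obtain extremals $(u_n,x_n,p_n)$ on $[0,1]$ with $\int_0^1|\xi_n|\,dt\to0$.

Along a subsequence, $u_n$ converges weakly-$*$ and $x_n(0),p_n(0)$ converge. By Theorem \ref{standard}, $x_n$ and $p_n$ converge uniformly to solutions of \eqref{adj} with the limit control. The limit is an extremal with $\xi\equiv0$. It is closed, a contradiction.
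\end{proof}

\begin{prop}\label{even}
Let $(u,x,p)$ be a closed extremal on $[0,T]$. Then the even $2T$-periodic extension of $u$ is optimal.
\end{prop}

\begin{proof}
Write $X=X(T;u)$, $p(0)=\kappa_0x(0)$ and $p(T)=\kappa_1x(T)$, where $|\kappa_0|=|\kappa_1|=1$. By \eqref{rev}, the monodromy matrix of the extension is $X^\top X$. We have
\[
X^\top X\,x(0)=X^\top x(T)=\frac1{\kappa_1}X^\top p(T)=\frac1{\kappa_1}\,p(0)=\frac{\kappa_0}{\kappa_1}\,x(0).
\]
Thus $\rho(X^\top X)\ge1$, and the exponent of the extension is at least $0=\ell(A,B)$.
\end{proof}

Propositions \ref{exists} and \ref{even} prove point 1 of the Main Theorem.

For point 2 we distinguish two kinds of closed extremals. Either $\xi\equiv0$, or, after restriction to the closure of a component of $\{\xi\ne0\}$, the function $\xi$ vanishes only at the endpoints.

\section{\emph{Bang-bang} extremals}

In this section $\re\Delta\ge0$, and $(u,x,p)$ is a closed extremal on $[0,T]$ with $\xi\ne0$ on $(0,T)$.

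\subsection{Number of switches}

\begin{prop}\label{oneswitch}
The switching function is strictly monotone on $[0,T]$. Up to a null set, the even $2T$-periodic extension of $u$ is either constant or a translate of some $u_{t,s}$ with $t,s>0$ and $t+s=2T$.
\end{prop}

\begin{proof}
Since $\delta\ne0$ and $\re(\delta^2)\ge0$, one of $\pm\delta$ has argument in $[-\pi/4,\pi/4]$. By Lemma \ref{lemniscate}, one of $\pm\xi$ has argument in $(-\pi/4,\pi/4)$ on all of $(0,T)$. So $\dot\varphi=2\re(\delta\xi)$ has a constant strict sign on $(0,T)$.

By \eqref{max}, $u$ takes only the values $0$ and $1$ and switches at most once. If it does switch, call $t/2$ the time spent with $u=1$ and $s/2$ the time spent with $u=0$. Reflection at $0$ and at $T$ doubles both arcs.
\end{proof}

\subsection{Length of the arcs}

\begin{prop}\label{length}
In the second case of Proposition \ref{oneswitch}, $(t,s)\in\mathcal D$.
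\end{prop}

\begin{proof}
The arc with $u=1$ contains an endpoint of $[0,T]$. Parametrize it by the distance $\tau\in[0,t/2]$ from that endpoint. The traceless symmetric matrix $A_0$ anticommutes with $J$, so $[[J,A],A]=4aJ$. By \eqref{der}, $\xi''=4\lambda^2\xi$ on the arc. As $\xi$ vanishes at $\tau=0$,
\[
\xi(\tau)=h\,\frac{\sinh(2\lambda\tau)}{\lambda},\qquad h\neq0 .
\]
For $0<\tau\le t/2$, the point $\xi(\tau)$ lies in one fixed open sector $\pm\Sigma$. The number $h=\lim_{\tau\to0}\xi(\tau)/(2\tau)$ lies in the closure of that sector. Hence $\re(\xi(\tau)/h)>0$.

Suppose that $t\ge\pi/|\im\lambda|$. At $\tau=\pi/(2|\im\lambda|)\le t/2$ we would have
\[
\re\frac{\xi(\tau)}{h}=-\frac{\re\lambda\,\sinh(2\tau\re\lambda)}{|\lambda|^2}\le0,
\]
a contradiction. The same argument applies to $s$.
\end{proof}

\section{Extremals with \texorpdfstring{$\xi\equiv0$}{xi = 0} and constant controls}

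The remaining closed extremals lead to constant controls, possibly singular ones with a value in $(0,1)$.

\begin{prop}\label{constant}
If there is an extremal with $\xi\equiv0$, then a constant control is optimal.
\end{prop}

\begin{proof}
We have $p=\kappa x$, where $\kappa=1/(x^\top x)$ is Lipschitz and $|\kappa|\equiv1$. Substituting in \eqref{adj} gives, almost everywhere,
\[
M(t)x=-\frac{\dot\kappa}{2\kappa}\,x .
\]
The number $\dot\kappa/\kappa$ is purely imaginary. So $\ell(M(t_0))\ge0$ for some $t_0$, and the constant control $u(t_0)$ is optimal.
\end{proof}

\begin{proof}[Proof of point 2 of the Main Theorem]
For $\Delta\ne0$, Propositions \ref{exists}, \ref{even}, \ref{oneswitch}, \ref{length} and \ref{constant} show that a constant control, or some $u_{t,s}$ with $(t,s)\in\mathcal D$, is optimal. For $\Delta=0$ this follows from Lemma \ref{normal}.

We now return to the original, unnormalized matrices. Since
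\[
e^{tA_0}=\cosh(\lambda t)\,\I+\frac{\sinh(\lambda t)}{\lambda}A_0,
\]
and likewise for $B_0$, the matrix $e^{tA_0}e^{sB_0}$ has determinant $1$ and trace $2\Phi(t,s)$. Its eigenvalues are $e^{\pm\arcosh\Phi}$, so
\[
\ell(u_{t,s})=\frac{\log\rho(e^{tA}e^{sB})}{t+s}=\frac{\alpha t+\beta s+\re\arcosh\Phi(t,s)}{t+s}.
\]
It remains to check that the supremum in \eqref{main} dominates the exponents of constant controls. For $0<v<1$,
\[
e^{\varepsilon vA}e^{\varepsilon(1-v)B}=\I+\varepsilon\big(vA+(1-v)B+O(\varepsilon)\big).
\]
By continuity of eigenvalues,
\begin{equation}\label{limit}
\lim_{\varepsilon\to0^+}\ell(u_{\varepsilon v,\varepsilon(1-v)})=\ell\big(vA+(1-v)B\big).
\end{equation}
The right-hand side is continuous in $v\in[0,1]$, which covers $v=0$ and $v=1$.
\end{proof}

\section{Discussion of cases}

\subsection{Real traceless pairs}

Let $A,B\in\mathfrak{sl}_2(\R)$ with $a\ge b$. Consider the interval
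\[
I=\big\{r>\sqrt{\max\{a,0\}}\ :\ \Delta+r^2(a+b-2c)>0\big\},
\]
and for $r\in I$ put $R=R(r)=\sqrt{\Delta+r^2(a+b-2c)}$.

\begin{thm}\label{real}
Let $A,B\in\mathfrak{sl}_2(\R)$ with $a\ge b$ and $\Delta\ne0$.
\begin{enumerate}
\item If $c>a$, then $\displaystyle\ell(A,B)=\sqrt{\frac{c^2-ab}{2c-a-b}}$.
\item Suppose that $c<a$, $\Delta>0$ and $\min\{b,c\}<0$. For $r\in I$ set
\begin{gather*}
t(r)=\int_{r(a-c)/R}^{\infty}\frac{dy}{y^2-a},\qquad
s(r)=\int_{r(b-c)/R}^{\infty}\frac{dy}{y^2-b},\\
G(r)=\artanh\frac{R}{r^2-c}-r\big(t(r)+s(r)\big).
\end{gather*}
Then $G$ is strictly decreasing on $I$. If it has a zero $r$, which is always so when $a\le0$, then $\ell(A,B)=r$ and $u_{t(r),s(r)}$ is optimal. Otherwise $\ell(A,B)=\sqrt a$.
\item In all other cases $a\ge0$ and $\ell(A,B)=\sqrt a$.
\end{enumerate}
\end{thm}

The equation $G(r)=0$ expresses, for the pair $A-r\I$, $B-r\I$, the stability threshold found in \cite{Bo,BBM}. We derive it from \eqref{main} in order to compare with \cite{AM}.

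\begin{proof}
If $\Delta<0$, Lemma \ref{normal} gives $a\ge b>0$, $c<a$ and $\ell(A,B)=\sqrt a$. This falls under case 3. From now on $\Delta>0$. Case 3 then means that $c=a$, or that $b\ge0$ and $0\le c<a$. In both situations $a\ge0$; in the first this follows from $\Delta=a(a-b)$.

The eigenvalues of $vA+(1-v)B$ have square $av^2+2cv(1-v)+b(1-v)^2$. So the best exponent of a constant control is
\[
\ell_0=\sqrt{\frac{\Delta}{2c-a-b}}\quad\text{if }c>a,\qquad
\ell_0=\sqrt{\max\{a,0\}}\quad\text{if }c\le a .
\]

On $\mathcal D$ we use the coordinates $E=\lambda\coth(\lambda t)$ and $F=\mu\coth(\mu s)$. The first ranges over $(\sqrt a,\infty)$ if $a\ge0$ and over $\R$ if $a<0$, and $t=\int_E^\infty dy/(y^2-a)$. The same holds for $F,b,s$. Put
\[
S=\frac{\sinh(\lambda t)}{\lambda}\,\frac{\sinh(\mu s)}{\mu}=\big((E^2-a)(F^2-b)\big)^{-1/2}.
\]
Then
\[
\Phi=S(EF+c),\quad \Phi_t=S(cE+aF),\quad \Phi_s=S(bE+cF),\quad \Phi^2-1=S^2Q^2,
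\]
where $Q^2=\Delta+bE^2+2cEF+aF^2$. Where $|\Phi|>1$, take $Q>0$ and put $\gamma=\arcosh|\Phi|$ and $\sigma=\operatorname{sign}\Phi$. We obtain
\begin{equation}\label{gamma}
\tanh\gamma=\frac{Q}{|EF+c|},\qquad \gamma_t=\sigma\,\frac{cE+aF}{Q},\qquad \gamma_s=\sigma\,\frac{bE+cF}{Q}.
\end{equation}

Suppose that $r=\ell(A,B)>\ell_0$. By the Main Theorem, the supremum in \eqref{main} is attained at a point of the open set $\mathcal D$. There $\gamma=r(t+s)>0$ and $\gamma_t=\gamma_s=r$. Solving the last two equations gives
\[
E=\frac{\sigma rQ(c-a)}{\Delta},\qquad F=\frac{\sigma rQ(c-b)}{\Delta}.
\]
The definition of $Q$ now yields $Q^2\big(\Delta+r^2(a+b-2c)\big)=\Delta^2$. So $r\in I$ and $Q=\Delta/R$.

If $c>a$, the inequality $R^2>0$ contradicts $r>\ell_0$. If $c=a$, then $R^2=(a-b)(a-r^2)\le0$, which is also impossible. Thus $c<a<r^2$. We compute
\begin{equation}\label{EFc}
EF+c=\frac{\Delta(c-r^2)}{R^2}<0 .
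\end{equation}
Therefore $\sigma=-1$ and
\begin{equation}\label{EF}
E=\frac{r(a-c)}{R},\qquad F=\frac{r(b-c)}{R},\qquad \tanh\gamma=\frac{R}{r^2-c}.
\end{equation}
If $b\ge0$, then $F>0$, so $c<b$; together with $c^2>ab\ge b^2$ this forces $c<0$. We have shown that $\ell(A,B)>\ell_0$ can occur only in case 2, and that $\ell(A,B)$ is then a zero of $G$. This proves cases 1 and 3.

Now assume the hypotheses of case 2. Take any $r\in I$ and define $E,F$ by \eqref{EF}. Then
\[
E^2-a=\frac{\Delta(r^2-a)}{R^2}>0,\qquad F^2-b=\frac{\Delta(r^2-b)}{R^2}>0 .
\]
Also $E>0$, and $F>0$ if $b\ge0$. So $(t(r),s(r))$ is a well-defined point of $\mathcal D$. At this point \eqref{EFc} holds, $cE+aF=bE+cF=-r\Delta/R$, and $Q^2=\Delta^2/R^2$. By \eqref{gamma}, $\gamma_t=\gamma_s=r$ and $G(r)=\gamma-r(t+s)$. Differentiating in $r$ gives
\[
G'(r)=-\big(t(r)+s(r)\big)<0 .
\]

If $G(r)=0$, then $\ell(u_{t(r),s(r)})=r>\ell_0$. So $\ell(A,B)$ is a zero of $G$, and it equals $r$ by monotonicity. If $G$ has no zero, then $\ell(A,B)=\ell_0$. Finally, if $a\le0$, then $I$ is nonempty and $\gamma>0$ at the points just constructed. Hence $\ell(A,B)>0=\ell_0$, and $G$ has a zero.
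\end{proof}

\begin{rem}\label{comparison}
We compare with the December 2023 version of \cite{AM}; we make no claim about the statement in the journal version. Case 1 agrees with its first case. Its other two cases miss the controls with $\Phi<-1$, since the trace, rather than its modulus, is maximized there.

For example, take $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $B=\left(\begin{smallmatrix}0&0\\-1&0\end{smallmatrix}\right)$. The second case of \cite{AM} gives the value $0$. However $\tr(e^{3A}e^{3B})=-7$, so $\ell(A,B)>0$. Theorem \ref{real} gives
\[
\ell(A,B)=\tfrac12\sqrt{y^2-1}\approx0.331,\qquad\text{where } y\tanh y=1 .
\]
If $a<0$ and $c<-\sqrt{ab}$, the times $t=\pi/(2|\lambda|)$, $s=\pi/(2|\mu|)$ give the exponent $\arcosh(-c/\sqrt{ab})/(t+s)$. This exceeds the value in the third case of \cite{AM}, which has $t+3s$ in the denominator.

For the nilpotent pair above, $\re\Delta>0$ and $u_{3,3}$ strictly beats every constant control. Both properties persist under small complex perturbations. So the \emph{bang-bang} alternative of the Main Theorem is needed on an open set of complex pairs.
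\end{rem}

\subsection{Matrices of arbitrary size}

\begin{proof}[Proof of Corollary \ref{levi}]
Put $A,B$ in block triangular form over $\C$ with irreducible diagonal blocks. By Theorem \ref{standard}, a control which is optimal for a block with the largest exponent is optimal for the whole system. So it suffices to treat one irreducible complex representation of $\mathfrak g$.

In such a representation the radical acts by scalars; this is a standard consequence of Lie's theorem \cite[Proposition 9.17]{FH}. Fix a Levi subalgebra $\mathfrak s\oplus\mathfrak k$. The action of $\mathfrak s$ integrates to a representation $\Psi$ of $\mathrm{SL}_2(\R)$ or $\mathrm{SL}_2(\C)$. It commutes with the action of $\mathfrak k$, which generates a compact group. Therefore
\[
X(T;u)=\exp\Big(\int_0^T\big(u\chi_A+(1-u)\chi_B\big)dt\Big)\,\Psi\big(X'(T;u)\big)\,K(T;u).
\]
Here $\chi_A,\chi_B\in\C$, the matrix $X'$ is the fundamental matrix of the pair $A',B'$, and $K$ stays in a compact group.

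The element $\operatorname{diag}(1,-1)\in\mathfrak s$ acts diagonalizably with integer eigenvalues. Let $k\ge0$ be the largest of them. By the singular value decomposition, the ratio $\|\Psi(g)\|/\|g\|^k$ lies between two positive constants independent of $g$.

If $k=0$, one of $u\equiv0$, $u\equiv1$ is optimal. If $k>0$, the exponent of every control is $k$ times its exponent for the $2\times2$ pair
\[
A'+\frac{\re\chi_A}{k}\,\I,\qquad B'+\frac{\re\chi_B}{k}\,\I .
\]
This pair is covered by point 2 of the Main Theorem or, if it is real with $\Delta<0$, by Lemma \ref{normal}. So a constant control or some $u_{t,s}$ is optimal. The formula follows from \eqref{limit}, which holds in any dimension.
\end{proof}

\subsection{The Schr\"odinger equation at complex energy}

Consider $-\psi''+V\psi=z\psi$, where $z\in\C$ and $V$ is a measurable real potential with $V_0\le V\le V_1$. This is system \eqref{sys} with
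\[
A=\begin{pmatrix}0&1\\V_1-z&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\V_0-z&0\end{pmatrix}.
\]
Here $\alpha=\beta=0$, $a=V_1-z$, $b=V_0-z$ and $c=(a+b)/2$. Thus
\[
\Delta=\tfrac14(V_1-V_0)^2\ge0\qquad\text{for every }z\in\C .
\]
At every complex energy, the largest Lyapunov exponent among these potentials is therefore given by \eqref{main}. It is attained by a constant potential or by a periodic potential with two steps.

\appendix
\section{Attainable sets and extremal norms}

The following facts are standard. For point 1 see \cite[Chapters 8 and 10]{AS}. For points 2 and 3 see \cite{Ba} and \cite{Wi}; the latter treats both real and complex matrices.

\begin{thm}\label{standard}
Let $A,B$ be complex $n\times n$ matrices, and let $\X_T$ be the set of all matrices $X(T;u)$ with $u:[0,T]\to[0,1]$ measurable.
\begin{enumerate}
\item If controls $u_k$ converge weakly-$*$ to $u$, then $X(\cdot;u_k)\to X(\cdot;u)$ uniformly on $[0,T]$. The set $\X_T$ is compact, and the controls with values in $\{0,1\}$ give a dense subset of it.
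\item For every operator norm,
\[
\ell(A,B)=\lim_{T\to\infty}\frac1T\log\max_{X\in\X_T}\|X\|=\inf_{T>0}\frac1T\log\max_{X\in\X_T}\|X\| .
\]
This is also the supremum of $\ell(u)$ over controls with values in $\{0,1\}$. If $A,B$ are simultaneously block triangular, it is the largest of the exponents of the pairs of diagonal blocks.
\item If $A,B$ have no common invariant subspace other than $\{0\}$ and $\C^n$, there is a norm $N$ on $\C^n$ such that $N(Xx)\le e^{T\ell(A,B)}N(x)$ for all $x\in\C^n$, $T\ge0$ and $X\in\X_T$.
\end{enumerate}
\end{thm}

\begin{thebibliography}{99}

\bibitem{AL} A.~A.~Agrachev, D.~Liberzon, Lie-algebraic stability criteria for switched systems, \emph{SIAM J. Control Optim.} 40 (2001), 253--269.

\bibitem{AM} A.~A.~Agrachev, M.~Motta, Lyapunov exponents of linear switched systems, arXiv:2312.11317 (December 2023); \emph{Regul. Chaotic Dyn.} 30 (2025), 481--503.

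\bibitem{AS} A.~A.~Agrachev, Yu.~L.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{As} E.~Asplund, Averaged norms, \emph{Israel J. Math.} 5 (1967), 227--233.

\bibitem{BBM} M.~Balde, U.~Boscain, P.~Mason, A note on stability conditions for planar switched systems, \emph{Internat. J. Control} 82 (2009), 1882--1888.

\bibitem{Ba} N.~E.~Barabanov, An absolute characteristic exponent of a class of linear nonstationary systems of differential equations, \emph{Siberian Math. J.} 29 (1988), 521--530.

\bibitem{BL} J.~Bochi, P.~Laskawiec, Spectrum maximizing products are not generically unique, arXiv:2301.12574.

\bibitem{BM} J.~Bochi, I.~D.~Morris, A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems, arXiv:2601.05863.

\bibitem{Bo} U.~Boscain, Stability of planar switched systems: the linear single input case, \emph{SIAM J. Control Optim.} 41 (2002), 89--112.

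\bibitem{FH} W.~Fulton, J.~Harris, \emph{Representation Theory: A First Course}, Springer, 1991.

\bibitem{Mo} I.~D.~Morris, Stability with respect to periodic switching laws does not imply global stability under arbitrary switching, arXiv:2510.08074.

\bibitem{PW} E.~Plischke, F.~Wirth, Duality results for the joint spectral radius and transient behavior, \emph{Linear Algebra Appl.} 428 (2008), 2368--2384.

\bibitem{PR} E.~S.~Pyatnitskiy, L.~B.~Rapoport, Criteria of asymptotic stability of differential inclusions and periodic motions of time-varying nonlinear control systems, \emph{IEEE Trans. Circuits Systems I} 43 (1996), 219--229.

\bibitem{SL} I.~O.~Shevchenko, X.~Liu, Stability and bifurcations of planar switched linear and homogeneous systems, arXiv:2607.12189.

\bibitem{Wi} F.~Wirth, The generalized spectral radius and extremal norms, \emph{Linear Algebra Appl.} 342 (2002), 17--40.

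\end{thebibliography}

\end{document}
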